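# How Many Particles Do Estimated Marginal Weights Need in Annealed Langevin Monte Carlo?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALMC-ODE sampler of Huang (2026) weights each particle by the target density divided by a mixture of the Langevin kernels that produced the particles. We ask how many particles these weights need, and what they sample when there are fewer. For independent particles we give a necessary and sufficient condition. For product targets it yields an exact Chernoff-type exponent. This exponent either equals the Kullback–Leibler exponent of the exact weights, or lies strictly between it and the exponent for estimating the particle density. For Gaussian-mixture targets we prove a sharp exponential lower bound on the number of particles needed for the normalizing constant, valid for every schedule and resampling rule. In fixed dimension we find the small-step limit of the algorithm with a fixed number of steps, including its adaptive resampling. At a critical step size the limit is the target multiplied by a coverage probability. Below that step size it is the normalized product of all the annealing densities.

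## 1 Introduction

Let $\rho\propto e^{-V}$ be a density on $\mathbb R^d$ from which we wish to sample. Annealed Langevin methods move $n$ particles from a Gaussian toward $\rho$ and correct the remaining bias with importance weights. The classical weights depend on the whole path (Jarzynski, 1997; Neal, 2001). Over all backward kernels, the least variance is attained by the marginal weights $w=\rho/p$, where $p$ is the density of a particle at the last step (Del Moral et al., 2006). As $p$ is unknown, Huang (2026) replaces it by the average $\hat p$ of the $n$ Langevin kernels used in that step. The weighted particles then drive a probability-flow ODE.

Two features of $\hat p$ are unusual. Its bandwidth is dictated by the Langevin step size $\delta$, and each particle is evaluated under a mixture that contains its own parent. Neither affects consistency as $n\to\infty$ with $d$ and $\delta$ fixed. Langevin samplers, however, are run with $d$ large or $\delta$ small. In this work we determine when the weights $\hat w=\rho/\hat p$ succeed in those regimes, and how they fail.

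We make four contributions:

- We identify the number of independent particles that is necessary and sufficient. No other nonnegative weights that are unbiased given the parents can do with essentially fewer (Proposition 1).
- For product targets we compute its exact exponent. Above it the estimator can be consistent although the weights that matter are exponentially wrong. Below it, apart from finitely many rates, the normalized sample misses a set of target probability tending to one (Proposition 2).
- We prove a sharp lower bound that allows arbitrary dependence among the parents, and hence arbitrary resampling (Proposition 3).
- In fixed dimension we find the critical step size and the limit law above, at and below it (Proposition 4). Long runs with resampling require $n\delta^{d/2}\to\infty$ (Proposition 5).

**Related work.** Mixture denominators originate in the balance heuristic of Veach and Guibas (1995). They are used in marginal particle filters (Klaas et al., 2005), in population Monte Carlo (Beaumont et al., 2009; Elvira et al., 2017), and to correct Langevin chains (Schuster and Klebanov, 2021). The closest analyses keep the kernel fixed. Crucinio and Johansen (2023) prove limit theorems under bounded density ratios. Medina-Aguayo and Everitt (2019) show that, for kernels bounded above and below, the variance exceeds that of the exact weights by at most $O(n^{-2})$. Neither locates a sample-size threshold. Delyon and Portier (2016) divide by a kernel density estimate with a freely chosen bandwidth, in a regime where that estimate is consistent. Mousavi and Elvira (2026) give a diagnostic for collapsed proposals.

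For exact weights, Chatterjee and Diaconis (2018) show that about $\exp \mathrm{KL}(\rho\|p)$ samples are necessary and sufficient when $\log w$ is concentrated under $\rho$. We adapt their truncation idea. We also use exponential tilting (Chernoff, 1952), fractional moments as in the theory of the random energy model (Derrida, 1981), a volume bound in the spirit of Shannon (1959), and the Boolean coverage model (Hall, 1988). To our knowledge, the thresholds and limit laws below are new.

Section 2 describes the sampler and gives the general criterion. Sections 3 and 4 treat high dimension and small steps. Section 5 contains examples, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Sampling via Estimated Marginal Weights

We first recall the algorithm and then state the criterion.

### 2.1 Annealed Langevin Particles and the Flow ODE

Let $\pi_0=\mathcal N(0,I_d)$ and $\pi_k\propto e^{-V_k}\propto\pi_0^{1-\lambda_k}\rho^{\lambda_k}$, where $\lambda_k\in[0,1]$ and $\lambda_K=1$. Step $k$ moves the particles $x_1,\dots,x_n$ to
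$$y_i=c_i+\sqrt{2\delta}\,\epsilon_i,\qquad c_i=x_i-\delta\nabla V_k(x_i),$$
with independent standard Gaussian $\epsilon_i$. We call $c_i$ a *center* and $y_i$ its *child*. Let $\varphi$ be the density of $\mathcal N(0,2\delta I_d)$, and set
$$S(y)=n\hat p(y)=\sum_{j=1}^n\varphi(y-c_j),\qquad W_i=\frac{\hat w(y_i)}n=\frac{\pi_k(y_i)}{S(y_i)}.$$
If $\mathrm{ESS}=(\sum W_i)^2/\sum W_i^2$ falls below a threshold, the children are resampled multinomially.

All densities are normalized in our analysis, and $\rho>0$. For the last step, write
$$M(f)=\sum_iW_if(y_i),\qquad \hat Z=M(1),\qquad \hat\rho=M/\hat Z.$$
Thus $\hat Z$ is the ratio of the estimated to the true normalizing constant. Given the centers $c=(c_1,\dots,c_n)$, the children are independent and their densities sum to $S$. Hence, for bounded $F$ that may depend on $c$,
$$\mathbb E[M(F)\mid c]=\int\rho F,\qquad \operatorname{Var}[M(F)\mid c]\le\int\frac{\rho^2F^2}{S}.\tag{2.1}$$

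**What the ODE receives.** The velocity estimator of ALMC-ODE is the exact velocity field of the interpolant $\alpha(t)z+\beta(t)y$ with $z\sim\pi_0$ and $y\sim\hat\rho$. The exactly integrated flow therefore has the marginals of this interpolant (Albergo and Vanden-Eijnden, 2023), which tend to $\hat\rho$ as $t\to1$. Any bias in $\hat\rho$ passes to the output, so we study $\hat\rho$ and $\hat Z$.

### 2.2 The Required Number of Particles

Without resampling, the centers are i.i.d. with some law $q$. Define
$$L(c,y)=\frac{\varphi(y-c)}{\rho(y)},\qquad n^*(y)=\left(\int\min\{1,L(c,y)\}\,q(dc)\right)^{-1}.\tag{2.2}$$
Throughout, $Y\sim\rho$ is independent of the particles, and random quantities converge in probability.

**Proposition 1.** *Suppose that the centers are i.i.d.*

*(a) For $|f|\le1$,*
$$\mathbb E|M(f)-\rho(f)|\le3\big(\mathbb E[1\wedge n^*(Y)/n]\big)^{1/2}.$$

*(b) We have*
$$\mathbb E[\hat Z\wedge1]\le\mathbb E[1\wedge n/n^*(Y)].$$
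*The same bound holds for any nonnegative weights satisfying $\mathbb E[\sum_iW_if(y_i)\mid c]=\rho(f)$ for all bounded $f$.*

*(c) Let $n\to\infty$, with $d,\delta,\rho,q$ allowed to vary. Then $\hat Z\to1$ and $\mathrm{ESS}\to\infty$ if and only if $n/n^*(Y)\to\infty$.*

The proof is in Appendix A and applies to any positive transition density. Since $|\hat\rho(f)-M(f)|\le|\hat Z-1|$, part (a) also controls $\hat\rho$. Moving the minimum in (2.2) outside the integral would give $\max\{1,w(y)\}$, the requirement for the exact weights. The price of estimating $p$ is thus a gap in Jensen's inequality.

## 3 Error Analysis in High Dimension

**Assumption 1.** *The step $\delta$ is fixed, $\rho=\rho_1^{\otimes d}$, and the centers are i.i.d. from $q_1^{\otimes d}$. The laws $\rho_1$ and $q_1$ have finite positive variances, and $\int\rho_1|\log\rho_1|<\infty$.*

This product form arises when $V$ is separable, the schedule is fixed and there is no resampling. In one coordinate, put $p_1=q_1*\varphi$ and
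$$\Lambda_y(s)=\log\int L(c,y)^sq_1(dc),\qquad\Lambda(s)=\int\Lambda_y(s)\rho_1(y)\,dy.$$
Let $Q_s(dc\mid y)=L(c,y)^se^{-\Lambda_y(s)}q_1(dc)$, so that $Q_1$ is the law of a center given its child. We compare three exponents:
$$D=\mathrm{KL}(\rho_1\|p_1),\qquad I=\int\mathrm{KL}\big(Q_1(\cdot\mid y)\|q_1\big)\rho_1(y)\,dy,\qquad a^*=-\min_{0\le s\le1}\Lambda(s).$$
Here $D$ is the Chatterjee–Diaconis exponent. When $p_1=\rho_1$, $I$ is the mutual information of center and child, which is the classical rate for approximating $p$ by a random mixture (Wyner, 1975).

**Proposition 2.** *Under Assumption 1, $a^*>0$. Let $d\to\infty$ and $d^{-1}\log n\to a\in[0,\infty)$.*

*(a) If $a>a^*$, then $\sup_{|f|\le1}\mathbb E|M(f)-\rho(f)|\to0$. If $a<a^*$, then $\hat Z\to0$.*

*(b) If $I\le D$, then $a^*=D$. If $I>D$, then $D<a^*<I$. For $a^*<a<I$ there is $b>0$ such that $\hat\rho\{\hat w\ge e^{bd}w\}\to1$.*

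*(c) For all but finitely many $a<a^*$, there are deterministic sets $A_d$ with $\rho(A_d)\to1$ and $\hat\rho(A_d)\to0$.*

The proof is in Appendix B. By (b), accuracy of $\hat p$ is not needed for consistency. Part (c) holds even if $p=\rho$, in which case the weights ruin an exact sample.

**Arbitrary resampling.** Resampling might place the centers more favorably. The next result limits the possible gain, on a class of targets containing the one analyzed by Huang (2026).

**Assumption 2.** *The target is the convolution of a probability measure with $\mathcal N(0,\sigma^2I_d)$, and the last step satisfies $\kappa:=\sigma^2/(2\delta)>1$.*

**Proposition 3.** *Under Assumption 2, for every joint law of the centers and every $u\ge0$,*
$$\mathbb E[\hat Z\wedge1]\le e^{-u^2}+n\,e^{u\sqrt d}\left(\frac{1+\log\kappa}{\kappa}\right)^{d/2}.$$
*For fixed $\kappa$, therefore, $\hat Z\to0$ whenever*
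$$\limsup_{d\to\infty} \frac{\log n}d<a_{\min}:=\frac12\log\frac{\kappa}{1+\log\kappa}.$$
*This exponent is sharp: $a^*=a_{\min}$ for $\rho_1=\mathcal N(0,\sigma^2)$ and $q_1=\mathcal N(0,\sigma^2-2\delta(1+\log\kappa))$.*

The proof is in Appendix C. The bound does not involve $K$, so slower annealing cannot remove it.

## 4 Error Analysis for Small Steps

**Assumption 3.** *The dimension and target are fixed, $\nabla V$ is Lipschitz, and all steps have size $\delta=\delta_n\to0$ as $n\to\infty$.*

Let $\omega$ be the volume of the unit ball, and define
$$\gamma=n\omega(4\delta)^{d/2},\qquad \chi_n=\gamma(\log n)^{d/2}\Big[\gamma\log^{d/2}(e+1/\gamma)\Big]^{K-1}.$$

**Proposition 4.** *Under Assumption 3, fix $K\ge1$, the schedule, and $\varepsilon_0>0$. Resample between steps whenever $\mathrm{ESS}<\varepsilon_0n$. Let the initial particles be i.i.d. with densities converging in $L^1$ to a density $p_0>0$, and put $g=p_0\pi_1\cdots\pi_{K-1}$.*

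*If $\chi_n\to\chi\in[0,\infty]$, then $\hat Z\to\int\rho(1-e^{-\chi g})$. Moreover, $\hat\rho(f)\to\rho_\chi(f)$ for every bounded measurable $f$, where*
$$\rho_\chi\propto\begin{cases}\rho,&\chi=\infty,\\ \rho\,(1-e^{-\chi g}),&0<\chi<\infty,\\ p_0\,\pi_1\cdots\pi_K,&\chi=0.\end{cases}$$

The proof is in Appendix D. ALMC-ODE has $p_0=\pi_0$. The critical step size is of order
$$n^{-2/d}(\log n)^{-1/K}(\log\log n)^{-(K-1)/K}.$$

The weights recover the target only within distance $\sqrt{4\delta\log n}$ of some center, and $1-e^{-\chi g}$ is the probability that a point is so covered. When coverage is sparse, $\hat p(y_i)$ is dominated by the parent of $y_i$ and no longer cancels the particle density. Each resampling then multiplies the density of distinct particles by another factor $\pi_k$.

**Long runs.** A long run without resampling falls under the case $K=1$, provided the law before its last step converges in total variation to a positive density $p_0$. Perfect annealing gives $p_0=\rho$. The subcritical limit is then proportional to $\rho^2$, the target at half its temperature. With repeated resampling, even a bounded positive $\gamma$ is not enough.

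**Proposition 5.** *Under Assumption 3, let $J=\lceil d\log\log n\rceil$. Let $K>J$ and the schedule depend arbitrarily on $n$, and resample after each of the steps $K-J,\dots,K-1$. If $\hat Z\to1$, then $n\delta^{d/2}\to\infty$.*

The proof, in Appendix E, shows that the particles would otherwise die out in the tails.

## 5 Gaussian Examples

### 5.1 Weighting an exact sample

Let $\rho_1=\mathcal N(0,1)$, $q_1=\mathcal N(0,\tau)$ and $v=2\delta<1$. Gaussian integration gives
$$-2\Lambda(s)=s(\log v-1)+\log\Big(1+\frac{s\tau}v\Big)+\frac{s}{v+s\tau}.\tag{5.1}$$
If $\tau=1-v$, the children are exact draws from $\rho$. Then $D=0$ and $I=\frac12\log(1/v)$. Maximizing (5.1) gives the following values.

| $\delta$ | $D$ | $a_{\min}$ | $a^*$ | $I$ |
|---|---|---|---|---|
| 0.25 | 0 | 0.083 | 0.116 | 0.347 |
| 0.10 | 0 | 0.325 | 0.346 | 0.805 |
| 0.01 | 0 | 1.160 | 1.162 | 1.956 |

### 5.2 Comparison with path weights

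Take $\rho=\pi_0$. The Langevin kernel is reversible for $\mathcal N(0,(1-\delta/2)^{-1}I_d)$. With that kernel also serving as the backward kernel, a path from $x$ to $x'$ has Jarzynski weight $\exp\{\delta(|x|^2-|x'|^2)/4\}$.

For $\delta=1/d$ this weight tends to one as $d\to\infty$, so a single path gives the normalizing constant. By Proposition 3, the estimated marginal weights give $\hat Z\to0$ even with $n=d^{(1/2-\varepsilon)d}$ particles.

For the same target in fixed dimension, Proposition 4 with $\chi=0$ gives the limit $\mathcal N(0,I_d/(K+1))$.

## 6 Conclusion

Estimated marginal weights have a sample-size theory of their own, governed by how well the individual kernels cover the target. They can succeed with exponentially fewer particles than density estimation needs. They can also need exponentially more than the exact marginal weights or the path weights.

Several questions remain. Propositions 3 and 5 concern $\hat Z$ and do not describe $\hat\rho$. We do not know whether the condition in Proposition 5 is sufficient. Finally, the errors in the proof of Proposition 4 decay only at logarithmic or iterated-logarithmic speed, so that result does not quantify the bias at practical values of $n$.

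## Appendix A. Proof of Proposition 1

Write $R=S/\rho$ and $m=1/n^*$.

**Step 1: Upper bound.** Split $f=f_1+f_2$ with $f_2=f/(1+R)$. By (2.1), the conditional variance of $M(f_1)$ is at most $\int\rho/(1+R)$. The conditional mean of $|M(f_2)-\rho(f_2)|$ is at most twice that integral. For any law of the centers, therefore,
$$\mathbb E|M(f)-\rho(f)|\le3\Big(\mathbb E\frac1{1+R(Y)}\Big)^{1/2}.\tag{A.1}$$
For $0<u<1$ we have $u^L\le1-(1-u)(1\wedge L)$. With i.i.d. centers this gives
$$\mathbb E\frac1{1+R(y)}=\int_0^1\mathbb Eu^{R(y)}du\le\int_0^1e^{-nm(y)(1-u)}du\le1\wedge\frac1{nm(y)},$$
which proves (a).

**Step 2: Lower bound.** For any weights as in (b), let $k_i(y)=\mathbb E[W_i\mid c,y_i=y]$. Unbiasedness gives $\sum_ik_i(y)\varphi(y-c_i)=\rho(y)$ a.e., so each term is at most $\rho(y)$. For any set $A$,
$$\hat Z\wedge1\le M(A^c)+\sum_i(W_i\wedge1)1_A(y_i).$$
Taking conditional expectations, we obtain
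$$\mathbb E[\hat Z\wedge1\mid c]\le\rho(A^c)+\sum_i\int_A\rho(y)\wedge\varphi(y-c_i)\,dy.\tag{A.2}$$
The choice $A=\{nm<1\}$ proves (b).

**Step 3: Equivalence.** If $nm(Y)\to\infty$, Step 1 gives $\hat Z\to1$ and $R(Y)\to\infty$. By (2.1),
$$\mathbb P(\max_i W_i>\varepsilon)\le\varepsilon^{-1}\mathbb P(R(Y)<1/\varepsilon)\to0.$$
Thus $\mathrm{ESS}\ge\hat Z/\max_i W_i\to\infty$.

Conversely, if $\hat Z\to1$ and $\mathrm{ESS}\to\infty$, then $\max_i W_i\le\hat Z/\sqrt{\mathrm{ESS}}\to0$. Hence $M\{R>b\}\to1$ for each $b$. Fatou's lemma and (2.1) give $\mathbb P(R(Y)>b)\to1$. Since $e^{-L}\ge1-(1\wedge L)$,
$$\mathbb E(1-m(Y))^n\le\mathbb Ee^{-R(Y)}\to0.$$
As $n\to\infty$, this forces $nm(Y)\to\infty$. ∎

## Appendix B. Proof of Proposition 2

For $y\in\mathbb R^d$, write $\Lambda_y(s)$ for the sum of the one-dimensional functions over the coordinates of $y$.

**Step 1: Properties of $\Lambda$.** In one coordinate, $\log L$ is integrable under $q_1\otimes\rho_1$, and
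$$s\int\log L(c,y)\,q_1(dc)\le\Lambda_y(s)\le s\log\{\varphi(0)/\rho_1(y)\}.$$
For a.e. $y$, the function $\Lambda_y$ is analytic and strictly convex on $(0,\infty)$. It follows that $\Lambda$ is continuous on $[0,\infty)$, and strictly convex and continuously differentiable on $(0,\infty)$. Its derivative $\Lambda'(s)$ is the mean of $\log L$ under $\rho_1(dy)Q_s(dc\mid y)$. We have $\Lambda(0)=0$ and
$$\Lambda'(0+)=-\int\mathrm{KL}(\rho_1\|\varphi(\cdot-c))\,q_1(dc)<0,\qquad \Lambda(1)=-D,\qquad\Lambda'(1)=I-D.$$
The minimizer $s^*$ on $[0,1]$ is therefore positive, and $a^*>0$. If $I\le D$, then $s^*=1$ and $a^*=D$. Otherwise $s^*<1$, and convexity gives $D<a^*\le D+(1-s^*)(I-D)<I$.

**Step 2: The threshold.** The inequality $1\wedge L\le L^{s^*}$ and Jensen's inequality under the product tilt give
$$0\le\Lambda_y(s^*)+\log n^*(y)\le\int\big[s^*(\log L)^++(1-s^*)(\log L)^-\big]\,Q_{s^*}^{\otimes d}(dc\mid y).$$
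Under the joint tilted law, $d^{-1}\log L\to\Lambda'(s^*)$ in $L^1$. This limit is zero if $s^*<1$ and nonpositive if $s^*=1$. In both cases the right side has $\rho$-mean $o(d)$. Thus $d^{-1}\log n^*(Y)\to a^*$, and Proposition 1 proves (a).

**Step 3: Inaccurate weights.** For $0<s<1$, subadditivity gives
$$\mathbb E\big(\hat p(y)/p(y)\big)^s\le n^{1-s}e^{\Lambda_y(s)-s\Lambda_y(1)}.$$
The function $(1-s)a+\Lambda(s)-s\Lambda(1)$ vanishes at $s=1$ with derivative $I-a$. If $a<I$, it is negative for some $s<1$. The law of large numbers and Markov's inequality then give $\mathbb P(\hat p(Y)>e^{-bd}p(Y))\to0$ for some $b>0$. By (2.1), this probability equals $\mathbb EM\{\hat w<e^{bd}w\}$. Since $\hat Z\to1$ for $a>a^*$, (b) follows.

**Step 4: Reduction of (c).** If $a<D$, take $A_d=\{\rho\ge e^{d(a+D)/2}p\}$. Then $\rho(A_d)\to1$ and $np(A_d)\to0$, so with probability tending to one no child lies in $A_d$.

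It remains to treat $D<a<a^*$. The function $G(s)=(s-1)\Lambda'(s)-\Lambda(s)$ satisfies $G(s^*)=a^*$ and $G(1)=D$. Choose $s\in(s^*,1)$ with $G(s)=a$, and put $\ell=\Lambda'(s)>0$.

In one coordinate, $y\mapsto\Lambda_y(s)$ is a.e. constant for only finitely many $s\in[s^*,1]$. Otherwise analyticity would make the law of $\log L(c,y)$ the same for a.e. $y$. But for independent $c,c'\sim q_1$,
$$\log L(c,y)-\log L(c',y)=(c-c')(2y-c-c')/(4\delta),$$
which is not tight as $y\to\infty$. Excluding finitely many $a$, we may therefore choose $|\psi|\le1$ with $\int\psi\rho_1=0$ and $\int\psi(y)\Lambda_y(s)\rho_1(y)\,dy>0$.

**Step 5: One heavy particle.** For small $t>0$, set $\nu_t=(1+t\psi)\rho_1$ and $\Lambda^t(u)=\int\Lambda_y(u)\,\nu_t(dy)$. Let $P=L\cdot(q_1\otimes\rho_1)$ be the law of one coordinate of a center and its child. Let $P_{t,u}=\nu_t(dy)Q_u(dc\mid y)$. Under $P_{t,u}$, the mean of $\log L$ is $(\Lambda^t)'(u)$, and
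$$\mathrm{KL}(P_{t,u}\|P)=\mathrm{KL}(\nu_t\|\rho_1)+(u-1)(\Lambda^t)'(u)-\Lambda^t(u).$$
By strict convexity there are $u_t\to s$ with $(\Lambda^t)'(u_t)=\ell$. Since $u\ell-\Lambda(u)$ is maximal at $u=s$,
$$\mathrm{KL}(P_{t,u_t}\|P)\le t^2+a-t\int\psi(y)\Lambda_y(u_t)\rho_1(y)\,dy<a$$
for small $t$. For small $t$ we also have $\Lambda^t(s^*)<-a$.

Fix such a $t$, take $u$ slightly below $u_t$, and put $P'=P_{t,u}$. By the law of large numbers there are $a'<a<a''$ and $0<\ell'<\ell$ such that
$$B_d=\Big\{(c,y):\ \frac{dP'^{\otimes d}}{dP^{\otimes d}}\le e^{a'd},\quad L\le e^{\ell'd},\quad \Lambda_y(s^*)\le-a''d\Big\}$$
has $P'^{\otimes d}$-probability tending to one. The number of pairs $(c_i,y_i)$ in $B_d$ is binomial, with mean eventually at least $ne^{-a'd}/2\to\infty$. Given that pair $i$ lies in $B_d$, Markov's inequality with exponent $s^*$ shows that
$$\sum_{j\ne i}L(c_j,y_i)\le1$$
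fails with probability at most $ne^{-a''d}\to0$. With probability tending to one, some pair in $B_d$ therefore satisfies this inequality, and then $\hat Z\ge(1+e^{\ell'd})^{-1}$.

**Step 6: Typical particles are light.** Fix $0<\varepsilon<(1-s)(\ell-\ell')$ and let $A_d=\{y:\Lambda_y(s)\le d(\Lambda(s)+\varepsilon)\}$. Then $\rho(A_d)\to1$. Using $W_i\le1/L(c_i,y_i)$ and $a+\Lambda(s)=-(1-s)\ell$, we get
$$\mathbb E\big[M(A_d)^{1-s}\big]\le n\int_{A_d}\rho(y)e^{\Lambda_y(s)}dy\le e^{-d\{(1-s)\ell-\varepsilon+o(1)\}}.$$
Hence $e^{\ell'd}M(A_d)\to0$. With Step 5, this gives $\hat\rho(A_d)\to0$. ∎

## Appendix C. Proof of Proposition 3

**The bound.** Put $\varepsilon=2u/\sqrt d$ and $b=(2\pi\sigma^2e^{1-\varepsilon})^{-d/2}$. We apply (A.2) with $A=\{\rho\le b\}$. Convolution with a probability measure does not increase the $L^{1+\varepsilon}$ norm, so
$$\rho(A^c)\le b^{-\varepsilon}\int\rho^{1+\varepsilon}\le\Big(\frac{e^{\varepsilon(1-\varepsilon)}}{1+\varepsilon}\Big)^{d/2}\le e^{-d\varepsilon^2/4}=e^{-u^2}.$$
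With $s=1/(1+\log\kappa)$, each integral in (A.2) is at most
$$b^{1-s}\int\varphi^s=\Big(\frac{(\kappa e^{1-\varepsilon})^{s-1}}s\Big)^{d/2}\le e^{u\sqrt d}\Big(\frac{1+\log\kappa}\kappa\Big)^{d/2}.$$
This proves the inequality. Taking $u=d^{1/4}$ gives the asymptotic claim.

**Sharpness.** Rescale so that $\sigma=1$. Then $v=1/\kappa$ and $\tau=1-v/s$, so $v+s\tau=s$. At this $s$, the concave function (5.1) has derivative $-1/s+\tau/s+v/s^2=0$ and value $\log(s/v)=2a_{\min}$. ∎

## Appendix D. Proof of Proposition 4

Put $h=d/2$. We write $\pi$ for the target of the current step, and $M$, $\hat Z$ for its weighted sums. Constants $C$ do not depend on $n$.

Since $\nabla V$ is Lipschitz, Jensen's inequality gives $\rho(x)\le C\rho(B(x,1))$. Thus $\rho$ is bounded and vanishes at infinity. Also $\pi_0\wedge\rho\le\pi_k\le C(\pi_0\vee\rho)$, uniformly over schedules.

Let $U(r)$ be the union of the balls of radius $r$ about the centers. A ball of radius $r(x):=\sqrt{4\delta x}$ has volume $\gamma x^h/n$. The variables $T_i=|y_i-c_i|^2/(4\delta)$ are independent copies of $T\sim\mathrm{Gamma}(h,1)$. If $m$ centers coincide at $c_i$, then $S(y_i)\ge m\varphi(y_i-c_i)$, so
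$$W_i\le\Gamma(h+1)\,\frac\gamma n\,\pi(y_i)\,\frac{e^{T_i}}m.\tag{D.1}$$
By passing to subsequences, it suffices to treat $\gamma\to0$ (Steps 1–6) and $\liminf\gamma>0$ (Step 7).

**Step 1: Nearly Poisson configurations.** For a signed integer-valued measure $\xi$ of finite support, set $\|\xi\|=\sum_x|\xi\{x\}|^{1/2}$. This quantity is subadditive, and lies between the number of atoms and the total variation of $\xi$.

Let $N\to\infty$ be deterministic with $N\le n$, and let $g>0$ be integrable. A random configuration $\xi$ has *type $(N,g)$* if it can be coupled with a Poisson process $\eta$ of intensity $Ng$ so that $\|\xi-\eta\|=o_P(N)$. In that case $\|\xi\|=O_P(N)$. Changing the intensity by $o(N)$ in $L^1$ does not affect the definition. In particular, the initial particles have type $(n,p_0)$.

For small $\delta$, the drift map is a bi-Lipschitz bijection. It tends locally uniformly to the identity, and its Jacobian tends uniformly to one. Approximating $g$ by continuous functions of compact support shows that the image of $g$ tends to $g$ in $L^1$. The drift therefore preserves type.

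In Steps 2, 3 and 5, the configuration $\xi$ of centers has type $(N,g)$. All new randomness is independent of $(\xi,\eta)$.

**Step 2: Coverage.** Suppose that $r\to0$ and $u=N\omega r^d\to u_\infty<\infty$. We claim that, for bounded integrable $F\ge0$,
$$\frac1u\int_{U(r)}F\longrightarrow\int F\,\frac{1-e^{-u_\infty g}}{u_\infty},\tag{D.2}$$
where the last fraction means $g$ if $u_\infty=0$.

Replacing $\xi$ by $\eta$ changes the integral by $o_P(u)$. Under $\eta$, a point $y$ is covered with probability $1-e^{-u\bar g_r(y)}$, where $\bar g_r(y)$ is the average of $g$ over $B(y,r)$. Since $\bar g_r\to g$ in $L^1$, the means converge as claimed. The events that $y$ and $y'$ are covered have covariance at most $N\int_{B(y,r)\cap B(y',r)}g$. Integrating bounds the variance of $\int_{U(r)}F$ by $Cu^2/N$, which proves (D.2).

**Step 3: Weighting.** Suppose that $\log N\sim\log n$ and that
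$$u:=(N/n)\,\gamma\log^hn\to u_\infty\in[0,\infty].$$
We claim that
$$\frac{M(f)}u\to\int f\pi\,\frac{1-e^{-u_\infty g}}{u_\infty}\quad(u_\infty<\infty),\qquad M(f)\to\pi(f)\quad(u_\infty=\infty).\tag{D.3}$$
Take $0\le f\le1$ and $U_\pm=U(r((1\pm\varepsilon)\log n))$, with $0<\varepsilon<1$. With probability tending to one, $\max_i T_i\le(1+\varepsilon)\log n$, and then all children lie in $U_+$.

On $U_-$ we have $\pi/S\le C\gamma n^{-\varepsilon}=o(u\wedge1)$. Also $\pi(U_-)=O_P(u\wedge1)$. The variance bound in (2.1) gives
$$M(f1_{U_-})=\int_{U_-}f\pi+o_P(u\wedge1).$$
The remaining mass $M(U_+\setminus U_-)$ has conditional mean $\pi(U_+\setminus U_-)$.

If $u_\infty<\infty$, this mean is at most $(C\varepsilon+o_P(1))u$ by (D.2). Applying (D.2) to $U_-$ and letting $\varepsilon\to0$ proves the claim. If $u_\infty=\infty$, applying (D.2) to smaller radii shows that $\pi(U_-)\to1$, and the claim follows again.

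**Step 4: Resampling by clocks.** Give child $i$ a Poisson clock of rate $W_i$. Let $\zeta_s$ put at $y_i$ the number of its rings by time $s$. If $\tau$ is the time of the $n$th ring overall, then $\zeta_\tau$ is a multinomial resample and $\tau\hat Z\sim\mathrm{Gamma}(n,1)$.

A Poisson variable of mean $a$ has expected square root at most $\Phi(a)=a\wedge\sqrt a$. For $x\ge e$, integration against the Gamma density gives
$$\mathbb E[\Phi(e^T/x);T\le\log x]=\frac{\log^hx}{\Gamma(h+1)\,x},\qquad \mathbb E[\Phi(e^T/x);T>\log x]\le C\,\frac{\log^{h-1}x}x.\tag{D.4}$$
For $m\ge1$ and $\vartheta\ge e$ we have $\log(m\vartheta)\le(1+\log m)\log\vartheta$. Consequently
$$m\,\mathbb E\,\Phi\Big(\frac{e^T}{m\vartheta}\Big)\le C_d\sqrt m\,\frac{\log^h\vartheta}\vartheta.\tag{D.5}$$

**Step 5: The resampled configuration.** In the setting of Step 3, let $z=\int\pi(1-e^{-ug})$, so that $\hat Z/z\to1$. Suppose that $\theta:=z/\gamma\to\infty$. We claim that
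$$\zeta_\tau\text{ has type }(N',g\pi),\qquad N'=N\theta^{-1}\log^h\theta.\tag{D.6}$$
Note that $N'\to\infty$, since $\theta\le C\log^hn$. Conditional means in the next three paragraphs are taken given $(\xi,\eta)$.

*A deterministic time.* Put $t=n/z$ and $a_i=tW_i$. Then $\tau/t\to1$, and (D.1) gives $a_i\le Ce^{T_i}/(m\theta)$. By (D.5), for fixed $\varepsilon$ and large $n$, the conditional mean of $\|\zeta_{(1+\varepsilon)t}-\zeta_{(1-\varepsilon)t}\|$ is at most $C\varepsilon\|\xi\|N'/N$. Hence $\|\zeta_\tau-\zeta_t\|=o_P(N')$.

*Negligible children.* Call a site $x$ regular if $\xi\{x\}=\eta\{x\}=1$. The other atoms of $\xi$ contribute at most $\sqrt2\|\xi-\eta\|=o_P(N)$ to $\|\xi\|$. Call a child *good* if its center is regular and $T_i\le\log\theta$. By (D.4) and (D.5),
$$\mathbb E\Big[\sum_{i\text{ not good}}\Phi(a_i)\,\Big|\,\xi,\eta\Big]=o_P(N').\tag{D.7}$$

*Removing the interaction.* Give each atom $c$ of $\eta$ one child $y$, using the existing child when $c$ is regular. Put $r_0=r(\log\theta)$ and assign this child the mean
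$$\tilde a=\frac{t\,\pi(y)}{\varphi(y-c)}\,1\{|y-c|\le r_0\}.$$
For good children, $\tilde a\ge a_i$. Since $tN\omega r_0^d=N'$, Chebyshev's inequality for Poisson sums gives
$$\mathbb E\Big[\sum\tilde a\,\Big|\,\xi,\eta\Big]=t\sum_{c\in\eta}\pi(B(c,r_0))=N'\Big(\int g\pi+o_P(1)\Big).$$
Next, $N\omega r_0^d\le\gamma\log^h(1/\gamma)\to0$. Thus (2.1) and (D.2) give
$$\mathbb E\Big[\sum_ia_i1_{U(r_0)}(y_i)\,\Big|\,\xi,\eta\Big]=t\,\pi(U(r_0))=N'\Big(\int g\pi+o_P(1)\Big).$$
On $U(r_0)$ we have $S\ge\varphi(0)/\theta$, so $a_i\le C$ and hence $a_i\le C\Phi(a_i)$. By (D.7), good children account for all but $o_P(N')$ of the last expectation. The nonnegative difference $\sum\tilde a-\sum_{\rm good}a_i$ therefore has conditional mean $o_P(N')$.

Let $\tilde\zeta$ consist of independent Poisson counts with means $\tilde a$, coupled monotonically with $\zeta_t$ on good children. The preceding bound and (D.7) give $\|\tilde\zeta-\zeta_t\|=o_P(N')$.

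*Removing multiplicities.* The support $\eta'$ of $\tilde\zeta$ is obtained from $\eta$ by independent displacement and thinning, so it is Poisson. The expected mass of $\tilde\zeta-\eta'$ is at most
$$\mathbb E\sum\tilde a^2\le CN\theta^{-2}\,\mathbb E[e^{2T};T\le\log\theta]\le CN'/\log\theta.$$
The mean density of $\tilde\zeta$ is $N'\pi\bar g_{r_0}$. The intensity of $\eta'$ is thus within $o(N')$ of $N'g\pi$ in $L^1$. This proves (D.6).

*Resampling is triggered.* By (D.6), a resample has $o_P(n)$ distinct points. This number is at most $n$, so its mean is $o(n)$. Given the normalized weights $\bar W_i$, Jensen's inequality bounds its conditional mean below by
$$\sum_i\frac{n\bar W_i}{1+n\bar W_i}\ge\frac n{1+n/\mathrm{ESS}}.$$
Hence $\mathrm{ESS}=o_P(n)$, and the algorithm resamples with probability tending to one.

**Step 6: Induction.** Start from $N_1=n$ and $g_1=p_0$. Define $u_k,z_k,\theta_k$ as in Steps 3 and 5, and set
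$$N_{k+1}=N_k\theta_k^{-1}\log^h\theta_k,\qquad g_{k+1}=g_k\pi_k.$$
Pass to a subsequence on which each $u_k$ converges in $[0,\infty]$. We have $z_k\asymp u_k\wedge1$ and $u_1/\gamma=\log^hn\to\infty$.

Suppose that $u_k/\gamma\to\infty$. Then $\theta_k\to\infty$, and eventually $n/\log^hn\le N_k\le n$, so Steps 3 and 5 apply. Moreover, $u_{k+1}/\gamma\ge C^{-1}\log^h\theta_k\to\infty$. By induction, (D.3) holds at step $K$, with $g_K=p_0\pi_1\cdots\pi_{K-1}$.

Each ratio $u_{k+1}/u_k$ tends to zero. If $u_k\to\infty$, then $z_k\to1$ and the ratio is asymptotic to $\gamma\log^h(1/\gamma)$. If this holds for all $k<K$, then $u_K\sim\chi_n$. Otherwise, considering the first $k<K$ for which $u_k$ has a finite limit shows that both $u_K$ and $\chi_n$ tend to zero. In either case $u_K\to\chi$, and (D.3) gives the proposition.

**Step 7: The case $\liminf\gamma>0$.** Here $\chi=\infty$. Call a configuration *dense* if the balls about its points satisfy, for every fixed ball $Q$,
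$$\lim_{A\to\infty}\limsup_n\mathbb E|Q\setminus U(A\sqrt\delta)|=0.$$
The initial particles are dense, because $p_0>0$ and $n\delta^h$ is bounded below. The drift is $O(\delta)$ on bounded sets, so it preserves density. For dense centers, $S(Y)\to\infty$ when $Y\sim\pi$, and (A.1) gives $M(f)\to\pi(f)$. It remains to show that density passes to the next step.

Since $\hat Z\to1$, we have $\tau\ge n/2$ with probability tending to one. On that event, every child whose clock rings by time $n/2$ is retained, whether or not resampling occurs. Given the centers, the events that child $i$ lies in a ball $B$ and rings by time $n/2$ are independent. Their probabilities sum to
$$\int_BS\,(1-e^{-n\pi/(2S)})\ge\frac14\int_BS\wedge n\pi.$$
Take $B=B(y,A'\sqrt\delta)$ with $y\in Q$. If at least half of $B$ lies in $U(A\sqrt\delta)$, this sum is at least $bA'^d$, where $b>0$ does not depend on $A'$ or $n$. The probability that none of these events occurs is then at most $e^{-bA'^d}$.

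By Fubini's theorem, the remaining $y\in Q$ have measure at most $2|Q'\setminus U(A\sqrt\delta)|$, for a fixed larger ball $Q'$. Letting $n\to\infty$, then $A'\to\infty$, then $A\to\infty$ shows that the retained children are dense. ∎

## Appendix E. Proof of Proposition 5

Suppose that $\hat Z\to1$ while $\gamma$ is bounded along a subsequence. We use the notation of Appendix D, with a subscript for the steps $k=K-J,\dots,K$. Put $r=r(\log n)$. Then $Jr\to0$ and $J\delta=o(r)$. With probability tending to one, all displacements $|y_i-c_i|$ in these steps are at most $2r$. The drift is $O(\delta)$ whenever it starts or ends in a fixed bounded set.

**Step 1: The last centers cover.** We have $M(U_K(2r))\to1$. Fatou's lemma and (2.1) give $\mathbb E\rho(U_K(2r))\to1$. For every fixed ball $Q$, therefore,
$$|Q\setminus U_K(2r)|\to0.\tag{E.1}$$

**Step 2: Earlier total weights are bounded below.** Call a displacement long if it exceeds $r/(4J)$. This has probability $\mathbb P(T>\log n/(16J^2))$, which decays faster than every power of $\log n$. The balls of radius $5Jr$ about children with long displacements thus have total volume $o_P(1)$.

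Let $Q$ be the unit ball. A point of $Q\cap U_K(2r)$ outside those balls is within $2r$ of a center whose ancestry in these steps has no long displacement. Such a point lies in every $U_k(3r)$. By (E.1), with probability tending to one, $|Q\cap U_k(3r)|\ge|Q|/2$ for all $k$.

Choose a maximal $r$-separated set among the centers of step $k$ within $3r$ of $Q$. Its balls of radius $4r$ cover $Q\cap U_k(3r)$, and its balls of radius $r/2$ are disjoint. Hence
$$|2Q\cap U_k(r/2)|\ge8^{-d}|Q|/2,$$
and $\pi_k(U_k(r/2))\ge2z$ for a constant $z>0$.

On $U_k(r/2)$ we have $\pi_k/S\le Cn^{-3/4}$. By (2.1), Chebyshev's inequality and a union bound, with probability tending to one, $\hat Z_k\ge z$ and $\tau_k\le2n/z$ for all $k$.

**Step 3: Extinction in the tails.** Choose $\vartheta\ge e$ with $C_d\vartheta^{-1}\log^h\vartheta\le1/3$. The $\pi_k$ vanish uniformly at infinity. By (D.1), there is a fixed unit ball $O$ in which every child satisfies
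$$(2n/z)W_i\le e^{T_i}/(m\vartheta).$$
Let $O_k$ be the concentric ball of radius $1-3r(k-K+J+1)$. Let $H_k$ be $\|\cdot\|$ of the configuration of step-$k$ centers in $O_k$. Let $E_k$ be the event that all displacements are at most $2r$ and $\tau_j\le2n/z$ at the steps $j=K-J,\dots,k$.

On $E_k$, a center of step $k+1$ in $O_{k+1}$ comes from a child in $O$ whose center lies in $O_k$. Its multiplicity is at most that child's count at time $2n/z$. Thus (D.5) gives
$$\mathbb E[H_{k+1}1_{E_k}]\le\tfrac13\,\mathbb E[H_k1_{E_{k-1}}].$$
Since $H_{K-J}\le n$ and $\mathbb P(E_{K-1})\to1$, we obtain $H_K=O_P(3^{-J}n)=O_P(n\log^{-d}n)$.

Inside the ball of radius $1/2$ concentric with $O$, the set $U_K(2r)$ has volume at most $CH_Kr^d=O_P(\log^{-d/2}n)$. This contradicts (E.1). ∎
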